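# Minimax estimation on an interval in the multiplicative censoring model with an unknown censoring law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one sample of $Y=XU$, where $X$ and $U$ are independent, positive and both of unknown law. No sample of $U$, replicate, covariate or symmetry is available. The density $f$ of $X$ is carried by an unknown compact subinterval of $(0,\infty)$, on which it has Sobolev regularity $\beta\ge1$ and bounded elasticity $xf'/f$. The scale is fixed by $\mathbb E\log X=0$. The Mellin transform of $U$ has no zero in a vertical strip, and decays there with order $\gamma>1/2$.

If the strip is wide enough compared with the elasticity bounds, a minimum distance estimator of the density and of the survival function attains the rates that hold when the law of $U$ is known. As the strip narrows, two slower polynomial rates appear for the survival function. For $\beta>1$, integer $\gamma$ and large enough classes, we prove that these rates are minimax, up to a factor $\log^2n$ at two transition points, and that identifiability fails for still narrower strips. Around uniform censoring, for densities with $xf'/f\le-\xi$, the transitions occur at $\xi=1/2$, $3/8$ and $0$. The estimator depends on the parameters of the classes.

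**Keywords.** Blind deconvolution. Mellin transform. Minimax rates. Multiplicative censoring model.

**AMS subject classifications.** 62G07, 62N01, 62C20.

## 1. Introduction

We study observations
$$Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
where the $(X_i,U_i)$ are i.i.d. copies of a pair $(X,U)$ of independent positive variables. The targets are the density $f$ and the survival function $\bar F$ of $X$. Only the $Y_i$ are recorded, and the law of $U$ is unknown.

For $U$ uniform on $[0,1]$, this is the multiplicative censoring model of Vardi (1989). Brunel, Comte and Genon-Catalot (2016) estimate $f$ and $\bar F$ in that model without any direct observation of $X$. They start from the identity
$$\mathbb E\big(t(Y)+Yt'(Y)\big)=\mathbb E\,t(X),\tag{2}$$
and obtain the pointwise minimax rates $n^{-2\beta/(2\beta+3)}$ and $n^{-(2\beta+2)/(2\beta+3)}$ away from the origin. Other known laws of $U$ are treated with the Mellin transform by Belomestny and Goldenshluger (2020) and Brenner Miguel, Comte and Johannes (2021). Brenner Miguel, Johannes and Siebel (2024) and Johannes and Siebel (2026) allow an unknown law, but require a second sample drawn from it.

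Taking logarithms leads to additive deconvolution, where several results dispense with a second sample. Butucea and Matias (2005) and Schwarz and Van Bellegem (2010) take an error known up to scale. Meister (2007) needs the error transform only near the origin and obtains logarithmic rates for compactly supported signals. Delaigle and Hall (2016) assume a symmetric error and a signal with no symmetric factor. Gassiat, Le Corff and Lehéricy (2022) use a multivariate signal with dependent components, and Capitao-Miniconi, Gassiat and Lehéricy (2024) use replicates. The minimax rates in these last two works are logarithmic. We know of no polynomial minimax rate for one univariate sample whose error is nonparametric, unknown and possibly asymmetric.

Identity (2) is tied to the uniform law. We replace it by a relation that does not involve the law of $U$. Subject to integrability,
$$\mathbb E\,t(xX)=0\ \text{ for all }x>0\quad\Longrightarrow\quad \mathbb E\,t(xY)=0\ \text{ for all }x>0.\tag{3}$$
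For example, if $\log X$ is uniform on an interval of length $L$, then $\log Y$ is uniform modulo $L$, whatever $U$ is. A density of bounded elasticity on an interval has enough such functions $t$ to be determined by them. These functions grow at $0$ and at $\infty$, so the rate results from a competition between their growth and the tails of $U$.

We work out this competition. Theorem 3.1 bounds the risk in three regimes, and in the first one the knowledge of the law of $U$ would not improve the rate. For $\beta>1$ and integer $\gamma$, Theorem 3.2 gives the matching lower bounds for $\bar F$ in all three regimes and for $f$ in the first two. It also shows where identifiability is lost. The main step is a Lipschitz stability inequality, Proposition 3.1, which allows two different censoring laws and two different supports.

Some ingredients are classical. Separating convolution factors by the zeros of their transforms is an old idea in the arithmetic of distributions (Linnik and Ostrovskii, 1977) and in imaging (Lane and Bates, 1987). The location of the zeros in Proposition 2.1(i) goes back to Pólya (1918). One-sided inverses of a known monotone kernel are used by van Es, Jongbloed and van Zuijlen (1998). Taking the difference of two one-sided inverses is a device from the theory of mean periodic functions (Kahane, 1959). Here it is applied to the unknown signal.

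Section 2 describes the classes and treats identification. Section 3 defines the estimator and states the risk bounds. The proofs occupy Section 4, and the standard tools are recalled in the Appendix.

## 2. Assumptions and identification

### 2.1. The two classes

Let $q(z)=e^zf(e^z)$ be the density of $\log X$, and let $G$ be the law of $\log U$. Then $W=\log Y$ has density $p=q\star G$, where $\star$ denotes convolution. For a function or measure $v$, set
$$v^*(s)=\int e^{sz}v(dz),\qquad \mathcal Fv(t)=v^*(it),\qquad \|v\|_{-k}^2=\int\langle t\rangle^{-2k}|\mathcal Fv(t)|^2dt,$$
with $\langle s\rangle=(1+|s|^2)^{1/2}$. Thus $q^*(s)=\mathbb EX^s$ and $G^*(s)=\mathbb EU^s$. We write $D$ for the derivative in the sense of distributions.

Fix $\beta\ge1$, $\gamma>1/2$, $R,B\ge1$ and positive numbers $A_-,A_+,\lambda_-,\lambda_+$. The class $\mathcal Q$ consists of the probability densities $q$ satisfying:

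**(A1)** $q$ vanishes outside an interval $[a,b]$ with $1/R\le b-a\le R$, and $\int zq(z)dz=0$.

**(A2)** On $[a,b]$, $q$ is positive and absolutely continuous, with $-A_+\le q'/q\le A_-$ a.e.

**(A3)** $\|q\|_{H^\beta(a,b)}\le R$.

The interval depends on $q$. Since $(q'/q)(\log x)=1+xf'(x)/f(x)$, condition (A2) bounds the elasticity of $f$. It forces $f$ to jump at both ends of its support. The centring in (A1) removes the unavoidable ambiguity between $(X,U)$ and $(cX,U/c)$.

Fix an even $\chi\in C_c^\infty(-1,1)$, $\chi\ge0$, whose integer translates $\chi_j=\chi(\cdot-j)$ sum to one. Put
$$w(u)=\min(e^{\lambda_-u},e^{-\lambda_+u}),\qquad \rho(u)=\max(e^{-A_-u},e^{A_+u}).$$
The class $\mathcal G$ consists of the laws $G$ satisfying:

**(B1)** $|\mathcal F(\chi_jG)(t)|\le B\,w(j)\langle t\rangle^{-\gamma}$ for all $j\in\mathbb Z$ and $t\in\mathbb R$.

**(B2)** $|G^*(s)|\ge B^{-1}\langle s\rangle^{-\gamma}$ whenever $-\lambda_-<\operatorname{Re}s<\lambda_+$.

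At $t=0$, (B1) is a tail bound, which makes $G^*$ analytic in the strip of (B2). Both conditions hold, for some $B$, if
$$|\mathbb EU^s|\asymp\langle s\rangle^{-\gamma}\quad\text{for }-\lambda_-\le\operatorname{Re}s\le\lambda_+.\tag{4}$$
To see this, apply fact (F1) of the Appendix to $e^{\sigma z}G$ with $\sigma=-\lambda_-$ and $\sigma=\lambda_+$. Condition (4) is the usual ordinary smoothness assumption, imposed on a strip instead of a line.

### 2.2. Examples

*Example 1. Uniform censoring.* Here $G$ has density $e^z\mathbf 1_{z<0}$ and $G^*(s)=1/(1+s)$. Conditions (B1) and (B2) hold with $\gamma=1$, $\lambda_-=1$ and any $\lambda_+$.

*Example 2. Nondecreasing densities.* Let $U$ have any nondecreasing density $g\le B_0$ on $(0,1)$. For $\sigma=\operatorname{Re}s>-1$, we have $(1+s)\mathbb EU^s=g(1-)-\int_{(0,1)}u^{1+s}dg(u)$. Hence
$$\min(1,1+\sigma)\le(1+\sigma)\mathbb EU^\sigma\le|(1+s)\mathbb EU^s|\le2B_0.$$
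So (4) holds uniformly over this class, with $\gamma=1$, any $\lambda_-<1$ and any $\lambda_+$.

*Example 3. Parametric laws.* By Stirling's formula, (4) holds for $U\sim\mathrm{Beta}(c,\gamma)$ when $\lambda_-<c$. It holds with $\gamma=2$ when $\log U$ is Laplace with rate larger than $\lambda_\pm$. It is preserved by independent products, and the orders $\gamma$ add.

### 2.3. Identification

**Proposition 2.1.** *(i) Under (A1) and (A2), all zeros of $q^*$ lie in $-A_-\le\operatorname{Re}s\le A_+$.*

*(ii) Let $S$ be an open vertical strip containing the imaginary axis. Let $q,r$ be centred, compactly supported laws such that all zeros of $q^*$ and $r^*$ lie in $S$. Let $G,G'$ be laws whose transforms are finite and have no zero in $S$. Then $q\star G=r\star G'$ implies $q=r$ and $G=G'$.*

An infinitely divisible law has no zero in any open strip where its transform is finite, by the Lévy–Khintchine formula. Part (ii) therefore covers every infinitely divisible $\log U$ with enough exponential moments.

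## 3. Minimum distance estimation

### 3.1. Definition of the estimator

Assume that $A_-<\lambda_-$ and $A_+<\lambda_+$. Define
$$\theta_0=2\min\Big(1-\frac{A_-}{\lambda_-},\,1-\frac{A_+}{\lambda_+}\Big),\qquad\theta=\min(1,\theta_0),\qquad\kappa=2\theta(\gamma+1)-3,$$
$$T_n=n^{\theta/(2\beta+2+\kappa_+)},\qquad\kappa_+=\max(\kappa,0).$$
Let $T_0=1+2\max(\lambda_-,\lambda_+)$. For $T\ge T_0$, let $k_T$ be the convolution power of a Laplace density given by
$$k_T^*(s)=(1-s^2/T^2)^{-\lceil\gamma\rceil-1}.$$
For a function $g$ of the frequency and a measure $v$, put
$$\|g\|_{(T)}^2=\int\langle t\rangle^{2\gamma-2}k_T^*(it)^2|g(t)|^2dt,\qquad N_T(v)=\sum_{j\in\mathbb Z}\rho(j)\,\|\mathcal F(\chi_jv)\|_{(T)}.$$

We estimate $\mathcal F(\chi_jp)$ by
$$\hat\psi_j(t)=\mathbf 1\{\langle t\rangle^{2\gamma+2}\le n\,w(j)\}\;\frac1n\sum_{l=1}^n\chi_j(W_l)e^{itW_l}.$$
With $T=\max(T_0,T_n)$, the contrast is
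$$\Gamma_n(r,G')=\sum_{j\in\mathbb Z}\rho(j)\,\big\|\hat\psi_j-\mathcal F\big(\chi_j(r\star G')\big)\big\|_{(T)}.$$
Let $(\hat q,\hat G)$ minimize $\Gamma_n$ over $\mathcal Q\times\mathcal G$ up to $1/n$. A measurable choice exists, because the densities $r\star G'$ form a separable set for $N_T$. The estimators are
$$\hat f(x)=\frac{\hat q(\log x)}x,\qquad\hat{\bar F}(x)=\int_x^\infty\hat f(u)du.$$

### 3.2. Global risk

Below, $c$ and $C$ are positive constants depending only on $\chi$ and on the parameters of the classes.

**Proposition 3.1.** *Assume $A_\pm<\lambda_\pm$. For all $(q,G)$ and $(r,G')$ in $\mathcal Q\times\mathcal G$ and all $T\ge T_0$,*
$$\|r-q\|_{-1}\le C\big(N_T(r\star G'-q\star G)+T^{-\beta-1}\big).$$

**Theorem 3.1.** *Assume $A_\pm<\lambda_\pm$. Let $\ell_n=\log^2n$ if $\theta_0=1$ or $\kappa=0$, and $\ell_n=1$ otherwise. For $n\ge3$, uniformly over $\mathcal Q\times\mathcal G$,*
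$$\mathbb E\int_0^\infty(\hat{\bar F}-\bar F)^2\le C\ell_nT_n^{-2\beta-2},\qquad\mathbb E\|\hat f-f\|_1^2\le C\ell_nT_n^{-2\beta}.$$
*In particular, if $\lambda_->2A_-$ and $\lambda_+>2A_+$, the two rates are*
$$n^{-(2\beta+2)/(2\beta+2\gamma+1)}\qquad\text{and}\qquad n^{-2\beta/(2\beta+2\gamma+1)}.\tag{5}$$
*If $G\in\mathcal G$ is known, the rates (5) are attainable over $\mathcal Q$ for all values of $A_\pm$.*

We use the $\mathbb L^1$ loss for $f$ because $f$ has jumps at unknown places.

### 3.3. Lower bounds

**Theorem 3.2.** *Let $\beta>1$, let $\gamma$ be an integer, and let $R$ and $B$ be large enough. In (i) and (ii), $n$ is large and the losses are those of Theorem 3.1.*

*(i) There is $G_0\in\mathcal G$ such that, even if $G=G_0$ is known, the minimax risks over $\mathcal Q$ are at least $c$ times the rates (5).*

*(ii) If $A_\pm<\lambda_\pm$, the minimax risk for $\bar F$ over $\mathcal Q\times\mathcal G$ is at least $cT_n^{-2\beta-2}$. If moreover $\kappa>0$, the minimax risk for $f$ is at least $cT_n^{-2\beta}$.*

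*(iii) If $A_->\lambda_-$ or $A_+>\lambda_+$, there are pairs $(q,G)$ and $(r,G')$ in $\mathcal Q\times\mathcal G$ with $q\ne r$ and $q\star G=r\star G'$.*

Under these assumptions, ignorance of the censoring law costs nothing in rate when $\theta_0>1$. It costs a power of $n$ when $0<\theta_0<1$.

### 3.4. Classes around uniform censoring

Take $\gamma=\lambda_-=1$, as in Example 1. Consider densities with $-L\le xf'(x)/f(x)\le-\xi$, where $\xi<1<L$. Then $A_-=1-\xi$ and $A_+=L-1$, and we choose $\lambda_+>2A_+$.

**Corollary 3.1.** *For $\beta>1$ and $R,B$ large enough, the minimax risk for $\bar F$ over $\mathcal Q\times\mathcal G$ has the following order.*

| Range | Minimax risk |
|---|---|
| $1/2<\xi<1$ | $n^{-(2\beta+2)/(2\beta+3)}$ |
| $3/8<\xi<1/2$ | $n^{-4\xi(\beta+1)/(2\beta+8\xi-1)}$ |
| $0<\xi<3/8$ | $n^{-2\xi}$ |
| $\xi<0$ | does not tend to $0$ |

*For $\xi>1/2$, the rate in the first line and the rate $n^{-2\beta/(2\beta+3)}$ for $f$ are also attainable uniformly over the censoring laws of Example 2.*

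The table follows from the two theorems with $\theta=\min(1,2\xi)$. For the last assertion, apply Theorem 3.1 with $2-2\xi<\lambda_-<1$. The first line has the exponent found by Brunel et al. for known uniform censoring. The slower rates are not due to exotic laws: in this setting the proof of Theorem 3.2 uses only densities of $U$ on $(0,1)$ that are uniformly as close to $1$ as we wish.

We do not treat adaptation to the parameters, efficient computation, or rates for supersmooth $\log U$. The case $A_\pm=\lambda_\pm$, the logarithmic factors at the transitions, and the optimal rate for $f$ when $\kappa\le0$ are also left open.

## 4. Proofs

By (A1) and (A2), $c\le q\le C$ on $[a,b]$, and $Dq$ is a measure of total variation at most $C$. Hence $|\mathcal Fq(t)|\le C\langle t\rangle^{-1}$. Since $q$ is bounded and centred, $[-c,c]\subset[a,b]\subset[-R,R]$.

### 4.1. One-sided inverses and proof of Proposition 2.1

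**Lemma 4.1.** *Let $q$ satisfy (A1) and (A2), and let $|\alpha|\le\max(A_-,A_+)$. If $q'/q\le\alpha$, there is a signed measure $\mu$ on $[-a,\infty)$ such that*
$$\mu\star(D-\alpha)q=\delta_0,\qquad|\mu|([u,u+1])\le Ce^{\alpha u}\quad(u\in\mathbb R).\tag{6}$$
*If $q'/q\ge\alpha$, there is such a measure on $(-\infty,-b]$.*

*Proof.* In the first case, $\tilde q(z)=e^{-\alpha z}q(z)$ is nonincreasing on $[a,b]$. Therefore
$$e^{-\alpha z}(D-\alpha)q=D\tilde q=\tilde q(a)\,\delta_a\star(\delta_0-P),$$
where $P$ is a probability on $[0,b-a]$ with $P(\{b-a\})=\tilde q(b)/\tilde q(a)\ge c$.

A random walk with step law $P$ leaves any interval shorter than $b-a$ for good with probability at least $c$ at each step. So the renewal measure $V=\sum_{k\ge0}P^{\star k}$ gives mass at most $C$ to each unit interval. Take $\mu=\tilde q(a)^{-1}e^{\alpha z}(\delta_{-a}\star V)$. The second case follows by reflection. □

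*Proof of Proposition 2.1.* For $\operatorname{Re}s<-A_-$, the transform of the measure $\mu$ associated with $\alpha=A_-$ converges. Then (6) shows that $q^*(s)\ne0$. The other half-plane is symmetric, which proves (i).

In (ii), $q^*G^*=r^*G'^*$ on $S$. So the entire functions $q^*$ and $r^*$, of exponential type, have the same zeros with the same multiplicities. Hadamard's theorem gives $r^*(s)=e^{c_0+c_1s}q^*(s)$. Equality of the masses and of the means gives $c_0=c_1=0$. Then $G^*=G'^*$. □

### 4.2. The annihilator of the signal

In Sections 4.2 and 4.4, we assume $A_\pm<\lambda_\pm$ and fix $\sigma_\pm\in(A_\pm,\lambda_\pm)$. For $q\in\mathcal Q$, let $\mu_+$ and $\mu_-$ be the two measures of Lemma 4.1, for $\alpha=A_-$ and $\alpha=-A_+$ respectively. Set
$$K_+=(D-A_-)\mu_+,\qquad K_-=(D+A_+)\mu_-,\qquad K=K_+-K_-.$$
Then $K_\pm\star q=\delta_0$, so $K\star q=0$. The distribution $K$ generates the test functions in (3). Also $|\mu_\pm|([u,u+1])\le C\rho(-u)$.

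Let $M=R+2$, and fix $\phi_0\in C_c^\infty$ equal to one near $[-M,M]$. Write
$$[y]=\|\phi_0\,(K\star y)\|_{-2}.$$

**Lemma 4.2.** *(i) For $j\in\mathbb Z$ and any signed measure $y$ with $\int\rho\,d|y|<\infty$,*
$$[y]\le C\rho(j)\max_{\sigma\in\{-\sigma_-,\sigma_+\}}\|e^{\sigma(\cdot-j)}y\|_{-1}.$$
*(ii) For any finite signed measure $h$ on $[a,b]$,*
$$\|h\|_{-1}\le C\Big([h]+\Big|\int dh\Big|+\Big|\int z\,dh\Big|\Big).$$

*Proof.* (i) Only the restrictions of $\mu_\pm$ to $[-l-C,-l+C]$ contribute to $[\chi_ly]$. Hence $[\chi_ly]\le C\rho(l)\|\chi_ly\|_{-1}$. By (F1),
$$\|\chi_ly\|_{-1}\le Ce^{-\sigma(l-j)}\|e^{\sigma(\cdot-j)}y\|_{-1}.$$
Use $\sigma=\sigma_+$ for $l\ge j$ and $\sigma=-\sigma_-$ for $l<j$. Since $\rho(l)\le\rho(j)\rho(l-j)$ and $\sigma_\pm>A_\pm$, summing over $l$ gives (i).

(ii) The distribution $K_+\star h$ is supported in $[0,\infty)$, and $K_-\star h$ in $(-\infty,0]$. Let $v_+$ and $v_-$ be their second primitives with supports in the same half-lines. These are locally bounded functions, and $D^2(v_+-v_-)=K\star h$.

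A function $g\in\mathbb L^2(-M,M)$ orthogonal to the affine functions equals $\Psi''$, for some $\Psi$ supported in $[-M,M]$ with $\|\Psi\|_{H^2(\mathbb R)}\le C\|g\|_2$. By duality, $v_+-v_-$ lies within $C[h]$ of an affine function $\ell$ in $\mathbb L^2(-M,M)$. Thus $u=v_+-\ell\mathbf 1_{(0,\infty)}$ satisfies $\|u\|_{\mathbb L^2(0,M)}\le C[h]$.

As $q\star K_+=\delta_0$, we obtain
$$h=q\star D^2v_+=c_0q+c_1Dq+D(Dq\star u),\qquad c_0=\ell',\quad c_1=\ell(0).$$
The $\mathbb L^2$ norm of $Dq\star u$ on $(-\infty,a+M)$ is at most $C[h]$, and $a+M\ge b+2$. The measure $h-c_0q-c_1Dq$ is supported in $[a,b]$. Multiplying by a cutoff equal to one near $[a,b]$ gives
$$\|h-c_0q-c_1Dq\|_{-1}\le C[h].$$
The mass and the first moment are continuous for $\|\cdot\|_{-1}$ on measures supported in $[-R,R]$. On $c_0q+c_1Dq$ they equal $c_0$ and $-c_1$. This bounds $|c_0|+|c_1|$, and (ii) follows. □

### 4.3. Comparison of two signals

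Let $q,r\in\mathcal Q$ have supports $[a,b]$ and $[a',b']$. Put $h=r-q$, $d=\|h\|_{-1}\le C$ and $\eta=|a-a'|+|b-b'|$.

**Lemma 4.3.** *The survival functions associated with $q$ and $r$ are at $\mathbb L^2$ distance at most $Cd$. Moreover,*
$$\eta\le Cd^{(2\beta+1)/(2\beta+2)},\qquad\|h\|_1\le Cd^{\beta/(\beta+1)}.\tag{7}$$
*For each $\epsilon>0$, all $T\ge T_0$ and all $\sigma\in[-\lambda_-,\lambda_+]$,*
$$\|e^{\sigma z}(h-k_T\star h)\|_{-1}\le\epsilon d+C_\epsilon T^{-\beta-1}.\tag{8}$$

*Proof.* The primitive $\Delta(z)=\int_{-\infty}^zh$ is supported in $[-R,R]$. For $g\in\mathbb L^2(-R,R)$, we have $\int\Delta g=\int h\Psi$ with $\Psi(z)=\int_z^Rg$. A cutoff of $\Psi$ has $H^1$ norm at most $C\|g\|_2$, so $\|\Delta\|_2\le Cd$. The squared distance between the survival functions is $\int\Delta^2e^zdz$, which proves the first claim.

The interval $J=[a,b]\cap[a',b']$ contains $[-c,c]$, and $\|\Delta\|_{H^{\beta+1}(J)}\le C$. By (F2),
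$$\|h\|_{\mathbb L^2(J)}\le Cd^{\beta/(\beta+1)},\qquad\sup_J|\Delta|\le Cd^{(2\beta+1)/(2\beta+2)}.$$
Both densities are bounded below on their supports. So $|\Delta|$ is at least $c|a-a'|$ at the left end of $J$, and at least $c|b-b'|$ at the right end. Since $\|h\mathbf 1_{J^c}\|_1\le C\eta$, (7) follows.

Finally, $|1-k_T^*(\sigma+it)|\le C\min(1,\langle t\rangle/T)$. Apply Plancherel's identity to $e^{\sigma z}h\mathbf 1_J$, and bound the transform of $e^{\sigma z}h\mathbf 1_{J^c}$ by $C\eta$. The left side of (8) is then at most
$$C\big(T^{-1}d^{\beta/(\beta+1)}+T^{-1/2}d^{(2\beta+1)/(2\beta+2)}\big).$$
Young's inequality for products gives (8). □

### 4.4. Proof of Proposition 3.1

Keep the notation of Section 4.3. Put $p=q\star G$ and $p'=r\star G'$, and let $K$ be the annihilator of $q$.

*Step 1. Elimination of the censoring laws.* By (B2), $k_T^*/G'^*$ is analytic and $O(\langle s\rangle^{-2})$ in the strip. By Fourier inversion and a shift of contour, it is the transform of a function $\Lambda$ with $\int e^{\sigma z}|\Lambda(z)|dz<\infty$ for every $\sigma\in(-\lambda_-,\lambda_+)$. Moreover $\Lambda\star G'=k_T$.

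The measures $\mu_+$, $\Lambda$, $G$, $G'$, $q$ and $r$ all integrate $e^{-\sigma_-z}$. The same holds with $\mu_-$ and $e^{\sigma_+z}$. Convolutions involving $K_+$, and those involving $K_-$, can therefore be rearranged. We get $K\star\Lambda\star p=0$ and $K\star k_T\star q=0$, so that
$$K\star k_T\star h=K\star\Lambda\star(p'-p)=\sum_jK\star\Lambda\star v_j,\qquad v_j=\chi_j(p'-p).\tag{9}$$

For $\sigma\in\{-\sigma_-,\sigma_+\}$, we have $|\Lambda^*(\sigma+it)|\le C\langle t\rangle^\gamma k_T^*(it)$, uniformly in $T\ge T_0$. Consequently,
$$\|e^{\sigma(\cdot-j)}(\Lambda\star v_j)\|_{-1}\le C\|\mathcal F(e^{\sigma(\cdot-j)}v_j)\|_{(T)}\le C\|\mathcal Fv_j\|_{(T)}.$$
The last inequality is (F1), because $v_j$ is supported in $[j-1,j+1]$. Lemma 4.2(i) and (9) give
$$[k_T\star h]\le CN_T(p'-p).$$
Combining this with Lemma 4.2(i) for $j=0$ and with (8), we find
$$[h]\le CN_T(p'-p)+C\epsilon d+C_\epsilon T^{-\beta-1}.\tag{10}$$

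*Step 2. Close signals.* Let $\tilde r$ be the image of the measure $r(z)dz$ under the nearest point projection onto $[a,b]$. The primitive of $r-\tilde r$ is bounded by $C\eta$ and vanishes outside a set of measure $\eta$. By (7) and $\beta\ge1$,
$$\|r-\tilde r\|_{-1}\le C\eta^{3/2}\le Cd^{9/8}.$$
The measure $h$ has mass and first moment zero. Applying Lemma 4.2(ii) to $\tilde r-q$, and Lemma 4.2(i) to $r-\tilde r$, gives
$$d\le C[h]+Cd^{9/8}.$$
Insert (10) with $\epsilon$ small. This proves the proposition whenever $d\le d_0$, for some constant $d_0>0$.

*Step 3. Distant signals.* Since $d\le C$ and $N_T\ge N_{T_0}$, it remains to show that $d\ge d_0$ implies $N_{T_0}(p'-p)\ge c$.

Suppose not, and take sequences of pairs with $d\ge d_0$ and $N_{T_0}(p'-p)\to0$. By the Arzelà–Ascoli theorem, along a subsequence the signals converge in $\mathbb L^1$ to distinct densities satisfying (A1) and (A2). By (B1) at $t=0$, along a further subsequence the censoring laws converge weakly, and their transforms converge in the open strip. The limits satisfy (B2).

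Fatou's lemma shows that the two limiting densities of $W$ have the same product with every $\chi_j$. They are thus equal, which contradicts Proposition 2.1. □

### 4.5. Proof of Theorem 3.1

Only the terms $q\star(\chi_lG)$ with $|l-j|\le R+2$ contribute to $\chi_jp$. By (B1) and (F1),
$$|\mathcal F(\chi_jp)(t)|\le Cw(j)\langle t\rangle^{-\gamma-1}.$$
In particular $\mathbb E\chi_j(W)^2\le Cw(j)$. The threshold in $\hat\psi_j$ then gives
$$\mathbb E|\hat\psi_j(t)-\mathcal F(\chi_jp)(t)|^2\le C\min\Big(\frac{w(j)}n,\ \frac{w(j)^2}{\langle t\rangle^{2\gamma+2}}\Big).\tag{11}$$

Let $S_j^2=\rho(j)^2\,\mathbb E\|\hat\psi_j-\mathcal F(\chi_jp)\|_{(T)}^2$. The definition of the estimator gives $N_T(\hat q\star\hat G-p)\le2\Gamma_n(q,G)+1/n$. By Proposition 3.1 and Minkowski's inequality,
$$\big(\mathbb E\|\hat q-q\|_{-1}^2\big)^{1/2}\le C\Big(\sum_jS_j+n^{-1}+T^{-\beta-1}\Big).\tag{12}$$

We have $\rho(j)^2\le w(j)^{\theta_0-2}$. Also $\|1\|_{(T)}^2\le CT^{2\gamma-1}$, because $\gamma>1/2$. The first bound in (11) yields
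$$S_j^2\le Cw(j)^{\theta_0-1}\,T^{2\gamma-1}/n.\tag{13}$$
If $\theta_0>1$, then $\kappa=2\gamma-1$, and summing gives $(\sum_jS_j)^2\le CT^\kappa/n$.

Now let $\theta_0\le1$, so that $\theta=\theta_0$. Put $t_j=(nw(j))^{1/(2\gamma+2)}$. Use (13) when $t_j\ge T$. Otherwise, integrate (11) separately over $\langle t\rangle\le t_j$ and $\langle t\rangle>t_j$. This gives
$$S_j^2\le Cn^{-\theta}\times\begin{cases}T^\kappa\,(T/t_j)^{(1-\theta)(2\gamma+2)},&t_j\ge T,\\ t_j^{\kappa},&1\le t_j<T,\\ t_j^{\kappa+3},&t_j<1.\end{cases}$$
The $t_j$ form a geometric sequence on each side of $j=0$, and $\kappa+3>0$. So the three sums are geometric, except the first when $\theta=1$ and the second when $\kappa=0$. Each exceptional sum has $O(\log n)$ terms.

In all cases, therefore,
$$\Big(\sum_jS_j\Big)^2\le C\ell_nn^{-\theta}T^{\kappa_+}\le C\ell_nT_n^{-2\beta-2}.$$
The two risk bounds follow from (12), Lemma 4.3 and Jensen's inequality, since $\|\hat f-f\|_1=\|\hat q-q\|_1$.

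Finally, suppose that $G$ is known. Let $\psi_n$ be the empirical characteristic function of the $W_l$, and let $\check q$ minimize $\|\psi_n-\mathcal Fr\,\mathcal FG\|_{(T)}$ over $r\in\mathcal Q$ up to $1/n$. By (B2),
$$\|k_T\star(\check q-q)\|_{-1}\le C\|\psi_n-\mathcal Fp\|_{(T)}+C/n.$$
With (8) for $\sigma=0$, we get $\mathbb E\|\check q-q\|_{-1}^2\le C(T^{2\gamma-1}/n+T^{-2\beta-2})$. The choice $T\asymp n^{1/(2\beta+2\gamma+1)}$ and Lemma 4.3 give (5). □

### 4.6. Proof of Theorem 3.2

The reflection $z\mapsto-z$ exchanges $(A_-,\lambda_-)$ and $(A_+,\lambda_+)$. In (ii) and (iii), we may therefore assume $A_-/\lambda_-\ge A_+/\lambda_+$. Write $A=A_-$ and $\lambda=\lambda_-$. In this proof, the constants $c$ and $C$ do not depend on the small parameter $\epsilon_0$.

*Step 1. The reference law.* Let $\Pi(x)=(1-x/\lambda)(1-x/(2\lambda))^{\gamma-1}$, and define $G_0$ by $G_0^*(s)=1/\Pi(-s)$. It is the law of minus a sum of independent exponential variables, one with rate $\lambda$ and $\gamma-1$ with rate $2\lambda$. For $\gamma=\lambda=1$, it is uniform censoring.

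We have $\Pi(D)G_0=\delta_0$. The density $g_0$ of $G_0$ satisfies $g_0(z)\ge ce^{\lambda z}$ for $z\le-1/4$. The measures $D^kG_0$, $0\le k\le\gamma$, have total variation at most $Cw(j)$ on $[j-1,j+1]$. Thus $G_0$ satisfies (B1) and (B2) with $B/2$ in place of $B$, provided $B$ is large.

*Step 2. The signals.* Let $q_0$ be the centred density proportional to $e^{\alpha_0z}$ on an interval $[a,b]$ of length one, with $\alpha_0=A-1/\log n$. Put $p_0=q_0\star G_0$. Let $\phi$ be a translate of a fixed smooth function, supported in $[a+1/4,b-1/4]$ and equal to one on an interval $I$ of length $1/4$. For an integer $m\ge1$, a number $\epsilon>0$ and $\omega\in\{-1,1\}^m$, set
$$S_\omega(z)=\sum_{l=1}^m\omega_l\cos\big(8\pi(m+l)z\big),\qquad H_\omega=\epsilon m^{-\gamma-2}\phi S_\omega,$$
$$h_\omega=D^2\Pi(D)H_\omega,\qquad q_\omega=q_0+h_\omega.$$
Then $h_\omega$ has mass and first moment zero, and $G_0\star h_\omega=D^2H_\omega$.

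Fix $\nu\ge4$ with $1/\nu<\beta-1$. By Khintchine's and Markov's inequalities, at least half of the vectors $\omega$ satisfy $\|S_\omega\|_{\mathbb L^\nu(0,1)}\le C\sqrt m$. A Hamming ball of radius $m/8$ has at most $2^me^{-9m/32}$ points. For large $m$, a greedy choice among these vectors gives a set $\Omega$ of at least $e^{m/8}$ vectors at mutual distance at least $m/8$. For $m=1$, take $\Omega=\{-1,1\}$.

For $\omega\in\Omega$ and each fixed $k$, (F3) gives
$$\|D^kH_\omega\|_\nu\le C\epsilon m^{k-\gamma-3/2},\qquad\|D^kH_\omega\|_\infty\le C\epsilon m^{k-\gamma-3/2+1/\nu}.\tag{14}$$
The rapid decay of $\phi^*$ on vertical lines gives, for $-\lambda_-\le\operatorname{Re}s\le\lambda_+$,
$$\langle s\rangle^k|H_\omega^*(s)|\le C\epsilon m^{k-\gamma-2}.\tag{15}$$

In Steps 3 to 5 we shall have $\epsilon m^{\beta+1/2}\le\epsilon_0$. Moreover, either $m$ grows like a power of $n$, or $m=1$ and $\epsilon$ decreases like a power of $n$. By (14) and interpolation, $\|h_\omega\|_{H^\beta}\le C\epsilon_0$. Also $\|h_\omega\|_\infty+\|h_\omega'\|_\infty\le C\epsilon m^{3/2+1/\nu}=o(1/\log n)$. For large $R$ and $n$, it follows that $q_0,q_\omega\in\mathcal Q$ and
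$$\alpha:=A-2/\log n\le q_\omega'/q_\omega\le A.\tag{16}$$

Let $\omega\ne\omega'$ belong to $\Omega\cup\{0\}$, with $h_0=0$. On $I$, the function $h_\omega-h_{\omega'}$ and its primitive are trigonometric polynomials. At least $m/8$ of their coefficients have order $\epsilon$ and $\epsilon/m$ respectively. By (14), $\|h_\omega-h_{\omega'}\|_4\le C\epsilon\sqrt m$. Parseval's identity and the inequality $\|g\|_1\ge\|g\|_2^3/\|g\|_4^2$ give
$$\int_0^\infty(\bar F_\omega-\bar F_{\omega'})^2\ge c\,\epsilon^2/m,\qquad\|f_\omega-f_{\omega'}\|_1^2\ge c\,\epsilon^2m.\tag{17}$$
By (F4), these quantities bound the minimax risks from below, up to a constant, as soon as there are laws $G_\omega\in\mathcal G$ such that $p_\omega=q_\omega\star G_\omega$ satisfies
$$n\int\frac{(p_\omega-p_0)^2}{p_0}\le C\epsilon_0^2m,\tag{18}$$
with $\epsilon_0$ small.

*Step 3. Proof of (i).* Take $G_\omega=G_0$, $m=\lfloor n^{1/(2\beta+2\gamma+1)}\rfloor$ and $\epsilon=\epsilon_0m^{-\beta-1/2}$. Then $p_\omega-p_0=D^2H_\omega$, and $p_0\ge c$ on the support of $\phi$. By (14), the left side of (18) is at most $Cn\epsilon^2m^{1-2\gamma}\le C\epsilon_0^2m$. So (17) proves (i). It also proves (ii) when $\theta_0\ge1$.

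*Step 4. Censoring laws that hide the perturbation.* Let $\theta=2(1-A/\lambda)<1$. Take $m=\lfloor T_n\rfloor$ if $\kappa>0$, and $m=1$ otherwise. Define $\tau$ and $\epsilon$ by
$$e^{\lambda\tau}=nm^{-2\gamma-2},\qquad\epsilon\,m\,e^{(\lambda-A)\tau}=\epsilon_0.\tag{19}$$
Then $\tau\asymp\log n$ and $\epsilon^2=\epsilon_0^2n^{-\theta}m^{\kappa+1}$. In particular $\epsilon m^{\beta+1/2}\le\epsilon_0$.

By (16), Lemma 4.1 applies to $q_\omega$ and $\alpha$. It provides a measure $\mu$ on $(-\infty,-b]$ with $\mu\star(D-\alpha)q_\omega=\delta_0$. Let $\mu^\tau$ be its restriction to $[-\tau,-b]$. Since $\tau\le C\log n$,
$$|\mu|([u,u+1])\le Ce^{Au}\qquad(-\tau-2\le u\le0).\tag{20}$$
Set
$$v=(D-\alpha)D^2H_\omega,\qquad G_\omega=G_0-v\star\mu^\tau.$$
We check that $G_\omega\in\mathcal G$. From (20),
$$|\mu^\tau|([u,u+1])\le Ce^{(\lambda-A)\tau}w(u),\qquad|(\mu^\tau)^*(s)|\le Ce^{(\lambda-A)\tau}\quad(\operatorname{Re}s\ge-\lambda).$$
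From (14), (15) and $\gamma\ge1$, we have $\|v\|_\infty\le C\epsilon m$, and $|v^*(s)|\le C\epsilon m\langle s\rangle^{-\gamma}$ in the strip. With (19), these bounds have three consequences.

- The function $v\star\mu^\tau$ has integral zero, is supported in $(-\infty,-1/4]$, and is at most $C\epsilon_0g_0$ in absolute value. So $G_\omega$ is a probability law.
- Only the restriction of $\mu^\tau$ to $[j-2,j+2]$ contributes to $\chi_j(v\star\mu^\tau)$. By (F1), its Fourier transform is at most $C\epsilon_0w(j)\langle t\rangle^{-\gamma}$ in modulus. This gives (B1).
- In the strip, $|G_\omega^*(s)-G_0^*(s)|\le C\epsilon_0\langle s\rangle^{-\gamma}$. This gives (B2).

*Step 5. Proof of (ii).* By construction, $p_\omega-p_0=D^2H_\omega\star\zeta$, where
$$\zeta=\delta_0-(D-\alpha)q_\omega\star\mu^\tau=(D-\alpha)q_\omega\star(\mu-\mu^\tau).$$
The first expression is supported in $[a-\tau,0]$ and the second in $(-\infty,b-\tau]$. Hence $\zeta$ is supported in $[a-\tau,b-\tau]$, and its total variation is at most $Ce^{-A\tau}$ by (20).

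Thus $p_\omega-p_0$ is supported in $[-\tau-2,-\tau+2]$, where $p_0\ge ce^{-\lambda\tau}$. By (14) and (19),
$$n\int\frac{(p_\omega-p_0)^2}{p_0}\le Cn\,e^{(\lambda-2A)\tau}\epsilon^2m^{1-2\gamma}=C\epsilon_0^2m.$$
This is (18). The separations in (17) have order $n^{-\theta}m^\kappa$ and $n^{-\theta}m^{\kappa+2}$. The first has order $T_n^{-2\beta-2}$ for every $\kappa$. The second has order $T_n^{-2\beta}$ when $\kappa>0$.

*Step 6. Proof of (iii).* Now $A>\lambda$. Fix $\lambda<\alpha<\alpha_0<A$, and take $m=1$, $\omega=1$ and $\epsilon$ small. Then $q_0,q_\omega\in\mathcal Q$ and $q_\omega'/q_\omega\ge\alpha$.

Repeat Step 4 with the whole measure $\mu$ in place of $\mu^\tau$. As $\alpha>\lambda$, we have $|\mu|([u,u+1])\le Cw(u)$, and $|\mu^*(s)|\le C$ for $\operatorname{Re}s\ge-\lambda$. The three checks remain valid with $\epsilon$ in place of $\epsilon_0$, so $G_\omega\in\mathcal G$. This time $\zeta=0$. Hence $q_\omega\star G_\omega=q_0\star G_0$, although $q_\omega\ne q_0$. □

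## 5. Appendix

**(F1) Smooth multipliers.** Let $g>0$ satisfy $g(t)\le C_0\,g(t')\langle t-t'\rangle^{C_0}$, and let $\phi\in C_c^\infty$. For $\nu\in\{2,\infty\}$ and all $u\in\mathbb R$,
$$\|g\,\mathcal F(\phi(\cdot-u)v)\|_\nu\le C(C_0,\phi)\,\|g\,\mathcal Fv\|_\nu.$$
Indeed $|\mathcal F(\phi(\cdot-u)v)|\le(2\pi)^{-1}|\mathcal F\phi|\star|\mathcal Fv|$, and Young's convolution inequality applies. The condition on $g$ holds for powers of $\langle t\rangle$. It also holds for $\langle t\rangle^{\gamma-1}k_T^*(it)$, uniformly in $T\ge1$.

**(F2) Interpolation.** On an interval whose length is bounded above and below,
$$\|v\|_{H^1}\le C\|v\|_2^{\beta/(\beta+1)}\|v\|_{H^{\beta+1}}^{1/(\beta+1)},\qquad\|v\|_\infty^2\le C\|v\|_2\|v\|_{H^1}.$$

**(F3) Bernstein and Nikol'skii inequalities.** A trigonometric polynomial $S$ of degree $O(m)$ satisfies, over a period, $\|S'\|_\nu\le Cm\|S\|_\nu$ and $\|S\|_\infty\le Cm^{1/\nu}\|S\|_\nu$.

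**(F4) Many hypotheses** (Tsybakov, 2009, Theorem 2.5). Consider $M+1\ge3$ hypotheses with laws $P_0,\dots,P_M$, at mutual distance at least $2s$. Suppose that $\mathrm{KL}(P_j,P_0)\le(\log M)/10$ for all $j$. Then every estimator has an error of at least $s$ with probability at least a universal positive constant, under one of the hypotheses. For $n$-samples, the Kullback divergence is bounded by the left side of (18).

## References

1. Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* **56**, 36–67.
2. Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* **15**, 3551–3573.
3. Brenner Miguel, S., Johannes, J. and Siebel, M. (2024). Multiplicative deconvolution under unknown error distribution. *Electron. J. Stat.* **18**. arXiv:2308.08423.
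4. Brunel, E., Comte, F. and Genon-Catalot, V. (2016). Nonparametric density and survival function estimation in the multiplicative censoring model. *TEST* **25**, 570–590.
5. Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11**, 309–340.
6. Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.
7. Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. Ser. B* **78**, 231–252.
8. van Es, B., Jongbloed, G. and van Zuijlen, M. (1998). Isotonic inverse estimators for nonparametric deconvolution. *Ann. Statist.* **26**, 2395–2406.
9. Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.
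10. Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.
11. Kahane, J.-P. (1959). *Lectures on Mean Periodic Functions.* Tata Institute, Bombay.
12. Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A* **4**, 180–188.
13. Linnik, Ju. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors.* American Mathematical Society, Providence.
14. Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16**, 63–76.
15. Pólya, G. (1918). Über die Nullstellen gewisser ganzer Funktionen. *Math. Z.* **2**, 352–383.
16. Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* **80**, 236–241.
17. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
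18. Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751–761.
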